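# A SHARP POLYNOMIAL-TIME THRESHOLD FOR NON-CONVEX MIXED VARIATIONAL INEQUALITIES WITH AFFINE-QUADRATIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed variational inequalities on a polytope, with explicit rational data, that are known to have a solution. The operator is affine and $m$-strongly monotone, where $m>0$, and the function is quadratic with Hessian bounded below by $-\sigma I$. For $\sigma\le 2m$, equality included, we compute the exact solution in polynomial time. For every fixed $\sigma>2m$ we prove that, unless NP = RP, no randomized polynomial-time algorithm can even reduce the distance from the origin to the solution by a constant factor. This holds already on the unit cube. The hard problems satisfy all the hypotheses, including prox-convexity, under which Okeke and Bello analyze their inertial forward-backward-forward methods.

**Keywords.** Non-convex mixed variational inequalities, prox-convexity, computational complexity, ellipsoid method, quadratic growth.

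## 1. Introduction

Let $\mathcal C\subseteq\mathbb R^n$ be non-empty, closed and convex, and let $\mathcal F:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R$ be given. The mixed variational inequality (MVI) is the problem

$$\text{find }\bar x\in\mathcal C:\quad \langle\mathcal F(\bar x),y-\bar x\rangle+h(y)-h(\bar x)\ge0\quad\forall y\in\mathcal C.\tag{1.1}$$

We write $\Omega$ for its solution set. For non-convex $h$, (1.1) is a global condition, and a stationary point need not satisfy it.

Grad and Lara [7, 8] introduced prox-convex functions and used them to treat (1.1) beyond convexity. Following this approach, Okeke and Bello [13] proposed the method below, in which $\alpha$ is the prox-convex value of $h$.

**Algorithm 1.1.** *Relaxed inertial forward-backward-forward method.* Given $u^0,u^1$ and parameters $\theta,\rho$, compute

$$\begin{cases}z^j=u^j+\theta(u^j-u^{j-1}),\\ y^j=\operatorname{Prox}_{h+\iota_{\mathcal C}}\big(z^j-\frac1\alpha\mathcal F(z^j)\big),\\ u^{j+1}=(1-\rho)z^j+\rho\big(y^j+\frac1\alpha(\mathcal F(z^j)-\mathcal F(y^j))\big).\end{cases}$$

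Their second method has $(1-\rho)u^j$ in place of $(1-\rho)z^j$. Their hypotheses put no bound on the negative curvature of $h$. This raises the question of how much negative curvature any efficient method can tolerate when a solution is known to exist.

Two earlier results are closest on the positive side. Liao, Ding and Zheng [10, Theorem 3.1] showed that a weakly convex function has no spurious stationary points if its quadratic growth constant strictly exceeds its weak convexity modulus. This corresponds to $\sigma<2m$ (see Section 5.2). Anagnostides, Farina, Sandholm and Zhang [1] compute approximate stationary points of Lipschitz variational inequalities under the Minty condition in polynomial time. At $\sigma=2m$, however, even an exact stationary point may fail to solve (1.1).

On the negative side, non-convex quadratic programming and norm maximization over polytopes are hard to approximate [3, 4]. These results do not provide the global growth inequality that solvability of (1.1) requires here. Hardness with a unique solution and growth away from it is known for satisfiability and clustering [6, 14], with small unspecified constants. Locating a threshold requires the best constant.

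We settle the question for an affine $m$-strongly monotone $\mathcal F$, a quadratic $h$ with $\nabla^2h\succeq-\sigma I$, a polytope $\mathcal C$, rational data and $\Omega\ne\emptyset$.

- If $\sigma\le2m$, the exact solution is computable in polynomial time (Theorem 3.5).
- If $\sigma>2m$ and NP ≠ RP, even a coarse approximation is not (Theorem 4.5). This holds under all the hypotheses of [13], with $\mathcal F$ a translate of $mI$, and with either $\mathcal C=[0,1]^n$ or $h$ separable and concave.

The lower bound applies to algorithms that see all the data, so it is not limited to proximal or other oracle methods. We also give a one-dimensional example showing that Theorems 3.5 and 4.4 of [13] do not hold as stated.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm and $\mathbf 1$ for the all-ones vector. Running times are measured in the binary encoding length of the input. The indicator function of $\mathcal C$ is $\iota_{\mathcal C}$, and

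$$\operatorname{Prox}_{h+\iota_{\mathcal C}}(z):=\arg\min_{x\in\mathcal C}\Big\{h(x)+\tfrac12\|x-z\|^2\Big\}.$$

**Definition 2.1.** [7] The function $h$ is prox-convex on $\mathcal C$ with value $\alpha>0$ if, for each $z\in\mathcal C$, the set $\operatorname{Prox}_{h+\iota_{\mathcal C}}(z)$ is non-empty and each of its points $y$ satisfies

$$h(y)-h(x)\le\alpha\langle y-z,x-y\rangle\quad\forall x\in\mathcal C.\tag{2.1}$$

The hypotheses of [13] are as follows.

- (A1) $\mathcal F$ is $L$-Lipschitz on $\mathcal C$.
- (A2) $h$ is lower semicontinuous and prox-convex on $\mathcal C$ with value $\alpha$.
- (A3) $\langle\mathcal F(y),y-\bar x\rangle+h(y)-h(\bar x)\ge0$ for all $y\in\mathcal C$ and $\bar x\in\Omega$.
- (A4) $\Omega\ne\emptyset$.
- (A5) $\alpha>L$.

Every monotone $\mathcal F$ satisfies (A3). If $\mathcal F$ is strongly monotone, adding the inequalities (1.1) for two solutions shows that they coincide.

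We use three known results. The first is the case of a one-point polyhedron in [9, Theorem 6.4.1].

**Lemma 2.2.** [9] *Let $\bar x\in\mathbb Q^n$ have encoding length at most a known number $\nu$. Suppose an oracle, given $y\in\mathbb Q^n$, either correctly asserts that $y=\bar x$ or returns a rational $c$ with $\langle c,y\rangle>\langle c,\bar x\rangle$. Then $\bar x$ can be found in oracle-polynomial time in $n$ and $\nu$.*

The second is an explicit Hoffman bound. It follows from [15, Theorem 10.5] when the entries of inverse submatrices are bounded by Cramer's rule.

**Lemma 2.3.** [15] *Let $D$ be an integer matrix with $n$ columns and entries in $[-7,7]$, and let $P=\{x\ge0:Dx=e\}$ be non-empty. Then $\operatorname{dist}(x,P)\le(7n)^{n+2}\|Dx-e\|$ for all $x\ge0$.*

**Lemma 2.4.** [17] *There is a randomized polynomial-time transformation of Boolean formulas with two properties. An unsatisfiable formula is always mapped to an unsatisfiable one. A satisfiable formula is mapped, with at least inverse-polynomial probability, to one with exactly one satisfying assignment.*

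## 3. Proposed Method

**Assumption 3.1.** The data are rational and satisfy:

- (B1) $\mathcal C=\{x:Dx\le e\}$ is bounded, $\mathcal F(x)=Ax+q$, and $h$ is quadratic with Hessian $H$;
- (B2) $A+A^T\succ0$ and $B:=A+A^T+H\succeq0$;
- (B3) $\Omega\ne\emptyset$, so that $\Omega=\{\bar x\}$.

Condition (B2) holds if $\mathcal F$ is $m$-strongly monotone with $m>0$ and $H\succeq-2mI$. Prox-convexity is not needed in this section.

Put $\mathcal G:=\mathcal F+\nabla h$. This operator need not be monotone. Our method is the ellipsoid method of Lemma 2.2 with the oracle below. Step (2) is a version of the extragradient cut of [1]. Step (3) deals with stationary points that may not be solutions.

**Algorithm 3.2.** *Separation of a point $y\in\mathbb Q^n$ from the solution*

(1) If $y\notin\mathcal C$, return the normal of a violated constraint.

(2) Find $y'\in\mathcal C$ maximizing $g:=\langle\mathcal G(y),y-y'\rangle$. If $g>0$, put

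$$v=y'-y,\qquad t=\frac{g}{g+|\langle(A+H)v,v\rangle|},\qquad w=y+tv,$$

and return $\mathcal G(w)$.

(3) If $g=0$, form the polytope

$$S(y):=\{x\in\mathcal C:\ \langle\mathcal G(y),x-y\rangle=0,\ B(x-y)=0\}.$$

If $S(y)=\{y\}$, assert that $y=\bar x$. Otherwise choose $w\in S(y)\setminus\{y\}$ and return $\mathcal G(w)$.

For the analysis, define

$$\Phi(x):=\langle\mathcal F(\bar x),x-\bar x\rangle+h(x)-h(\bar x)=\langle\mathcal G(\bar x),x-\bar x\rangle+\tfrac12\langle H(x-\bar x),x-\bar x\rangle.\tag{3.1}$$

By (1.1), $\Phi\ge0$ on $\mathcal C$.

**Lemma 3.3.** *Under Assumption 3.1, $\bar x$ is rational, and its encoding length is bounded by a fixed polynomial in that of the data.*

*Proof.* Let $D_J\bar x=e_J$ be the constraints active at $\bar x$, and let $T=\ker D_J$. For $v\in T$ we have $\Phi(\bar x+tv)\ge0$ for all small $|t|$. By (3.1), $\langle\mathcal G(\bar x),v\rangle=0$ and $\langle Hv,v\rangle\ge0$. Thus $\bar x$ solves the linear system

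$$D_Jx=e_J,\qquad\mathcal G(x)\perp T,$$

which has a rational description of polynomial length.

Two solutions of this system differ by some $v\in T$ with $\langle(A+H)v,v\rangle=0$. Since $\langle Hv,v\rangle\ge0$ and $A+A^T\succ0$, this forces $v=0$. The claim follows from Cramer's rule. □

**Lemma 3.4.** *Under Assumption 3.1, Algorithm 3.2 is an oracle for $\bar x$ in the sense of Lemma 2.2.*

*Proof.* Step (1) is correct because $\bar x\in\mathcal C$. Since $\mathcal G(x)=\mathcal G(\bar x)+(A+H)(x-\bar x)$, equation (3.1) gives

$$\langle\mathcal G(x),x-\bar x\rangle=\Phi(x)+\tfrac12\langle B(x-\bar x),x-\bar x\rangle\ge0\quad\forall x\in\mathcal C.\tag{3.2}$$

Hence, if $w\in\mathcal C$ satisfies

$$\langle\mathcal G(w),y-w\rangle>0,\tag{3.3}$$

then $\langle\mathcal G(w),y\rangle>\langle\mathcal G(w),w\rangle\ge\langle\mathcal G(w),\bar x\rangle$, as required.

In Step (2) we have $0<t\le1$, so $w\in\mathcal C$. Moreover,

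$$\langle\mathcal G(w),y-w\rangle=t\big(g-t\langle(A+H)v,v\rangle\big)>0.$$

In Step (3) we have $\langle\mathcal G(y),y-\bar x\rangle\le0$. Both non-negative terms in (3.2) therefore vanish at $x=y$. Since $B\succeq0$, this shows that $\bar x\in S(y)$. So $S(y)=\{y\}$ implies $y=\bar x$.

Otherwise put $v=w-y\ne0$. Using $\langle\mathcal G(y),v\rangle=0$, $Bv=0$ and $A+H=B-A^T$, we obtain

$$\langle\mathcal G(w),y-w\rangle=-\langle\mathcal G(y),v\rangle-\langle(B-A^T)v,v\rangle=\langle Av,v\rangle>0.$$

This is (3.3). □

**Theorem 3.5.** *Under Assumption 3.1, the exact solution of MVI (1.1) can be computed in deterministic polynomial time.*

*Proof.* Step (2) solves one linear program. Step (3) is carried out by maximizing and minimizing each coordinate over $S(y)$. Thus Algorithm 3.2 runs in polynomial time, and Lemmas 2.2, 3.3 and 3.4 give the result. □

**Remark 3.6.** The algorithm does not test (B3), and doing so is co-NP-hard. Take $\mathcal C=[0,1]^n$, $\mathcal F(x)=x$ and $h(x)=\frac12\langle Hx,x\rangle$ with $\|H\|<1$. A solution satisfies $\langle(I+H)\bar x,0-\bar x\rangle\ge0$, so it can only be $0$. Hence $\Omega\neq\emptyset$ exactly when $H$ is copositive, which is co-NP-hard to decide [12].

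## 4. Lower Bound

We encode a formula in a polytope. If the formula has a unique satisfying assignment, the polytope has a vertex $U$ and lies in the ball whose diameter is the segment $[-\delta U,U]$, with $\delta$ as small as we wish. If the formula is unsatisfiable, all points of the polytope are short.

The construction combines three known tools: low-degree extensions and axis-parallel lines [2], the relaxation of a code by consistent local distributions [5], and a symmetric lift of the kind used in [11, 16]. It does not use the PCP theorem.

**A system of equations.** Write the formula with NAND gates. For bits $\xi_1,\xi_2$, the equation

$$\xi_1+\xi_2+2\xi_3-\xi_4=2$$

has exactly one solution in bits $\xi_3,\xi_4$, and in it $\xi_3=\operatorname{NAND}(\xi_1,\xi_2)$. Use one such equation for each gate and set the output equal to $1$. We obtain a system $\mathcal S$ of integer equations

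$$\sum_z c_z\xi_z=c_0,\qquad\text{with }\sum_z|c_z|\le5,\quad|c_0|\le2.\tag{4.1}$$

Its $0/1$ solutions, which we simply call solutions, correspond bijectively to the satisfying assignments. Let $s$ be the number of variables. We may assume $s\ge4$.

Put $d=\lceil\sqrt{\log_2s}\,\rceil\ge2$ and $r=\lceil\log_ds\rceil\le d^2$, and choose a prime $p\in[2dr,4dr]$. Then $p\le4d^3\le d^5$, so

$$p^r\le(ds)^5,\qquad p^d\le d^{5d}=s^{O(1)}.\tag{4.2}$$

After adding variables constrained to be $0$, we index the variables by the grid $\Gamma=\{0,\dots,d-1\}^r\subset\mathbb F_p^r$.

**A cone.** Let $V$ be the set of axis-parallel lines in $\mathbb F_p^r$, and let $N=|V|=rp^{r-1}$. Let $\Sigma$ be the set of univariate polynomials over $\mathbb F_p$ of degree less than $d$. On a line $\ell$, we regard $a\in\Sigma$ as a function of the coordinate that varies along $\ell$. Put $\mathcal I=V\times\Sigma$. By (4.2), $|\mathcal I|=s^{O(1)}$.

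Let $\mathcal K$ be the cone of all $y\in\mathbb R_+^{\mathcal I}$ satisfying the following conditions.

- (K1) The sum $\sum_ay(\ell,a)$ has the same value $t(y)$ for all $\ell\in V$.
- (K2) For $z\in\mathbb F_p^r$ and $b\in\mathbb F_p$, the sum $\sum_{a:\,a(z)=b}y(\ell,a)$ has the same value $y_z(b)$ for all lines $\ell\ni z$.
- (K3) $y_z(b)=0$ for $z\in\Gamma$ and $b\notin\{0,1\}$, and $\sum_zc_zy_z(1)=c_0t(y)$ for every equation of $\mathcal S$.

These conditions can be written as polynomially many homogeneous equations in $y$ with integer coefficients in $[-7,7]$.

A solution $\xi$ of $\mathcal S$ extends uniquely to a polynomial $\hat\xi$ on $\mathbb F_p^r$ of degree less than $d$ in each variable. Its *code vector* $u\in\{0,1\}^{\mathcal I}$ has $u(\ell,a)=1$ exactly when $a=\hat\xi|_\ell$. Clearly $u\in\mathcal K$ and $\|u\|^2=N$. Set $\gamma:=9/10$.

**Lemma 4.1.** *Let $y\in\mathcal K$ satisfy $\|y\|^2>\frac\gamma N\|y\|_1^2$. Then $\mathcal S$ has a solution whose code vector $u$ satisfies $\operatorname{supp}u\subseteq\operatorname{supp}y$.*

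*Proof.* By scaling, assume $t(y)=1$, so that $\|y\|^2>\gamma N$. Each $y(\ell,\cdot)$ and each $y_z$ is then a probability distribution. Let

$$f_\ell=1-\sum_ay(\ell,a)^2,\qquad f_z=1-\sum_by_z(b)^2$$

be the probabilities that two independent samples differ. Two distinct members of $\Sigma$ agree at fewer than $d$ points of a line. Therefore

$$f_z\le f_\ell\quad(z\in\ell),\qquad\Big(1-\frac dp\Big)f_\ell\le\frac1p\sum_{z\in\ell}f_z.\tag{4.3}$$

Fix a line $\ell$ and apply the second inequality to it. Then apply both inequalities along each of the other $r-1$ coordinate directions in turn. This gives the first inequality in

$$\Big(1-\frac dp\Big)^rf_\ell\le\frac1{p^r}\sum_{z\in\mathbb F_p^r}f_z\le\frac1N\sum_{\ell'\in V}f_{\ell'}=1-\frac{\|y\|^2}N<\frac1{10}.$$

The second holds because a uniform point of a uniform line is uniform in $\mathbb F_p^r$. Since $(1-d/p)^r\ge1-dr/p\ge\frac12$, we get $f_\ell<\frac15$ for every line.

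Since $\max_ay(\ell,a)\ge1-f_\ell$, each line has a polynomial $a_\ell$ with $y(\ell,a_\ell)>\frac45$. For $z\in\ell$ we have $y_z(a_\ell(z))>\frac45$, so the value $g(z):=a_\ell(z)$ does not depend on $\ell$.

By (K3), $\xi:=g|_\Gamma$ takes values in $\{0,1\}$, and $|y_z(1)-\xi_z|<\frac15$ on $\Gamma$. By (K3) and (4.1), $\xi$ satisfies each equation of $\mathcal S$ with error less than $1$. The error is an integer, so $\xi$ is a solution.

Finally, $g-\hat\xi$ vanishes on $\Gamma$ and has degree less than $d$ on every axis-parallel line. Interpolating one coordinate at a time shows that it vanishes everywhere. Thus $a_\ell=\hat\xi|_\ell$ for all $\ell$, which proves the claim. □

A *fibre* of an array $Y\in\mathbb R^{\mathcal I^j}$ is a vector in $\mathbb R^{\mathcal I}$ obtained by fixing all indices but one. The *slice* $Y_i$ is obtained by fixing the first index at $i$.

**Lemma 4.2.** *Let $\mathcal K'\subseteq\mathbb R_+^{\mathcal I}$ be a convex cone on which $\|y\|^2\le c\|y\|_1^2$. If all fibres of $Y\in\mathbb R^{\mathcal I^j}$ lie in $\mathcal K'$, then $\|Y\|^2\le c^j\|Y\|_1^2$.*

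*Proof.* The case $j=1$ is the hypothesis. For $j>1$, the vector $(\|Y_i\|_1)_{i\in\mathcal I}$ is a sum of fibres, so it lies in $\mathcal K'$. By induction,

$$\|Y\|^2=\sum_i\|Y_i\|^2\le c^{j-1}\sum_i\|Y_i\|_1^2\le c^j\|Y\|_1^2.\qquad\square$$

**A polytope.** Fix $k\ge2$, and put $n=|\mathcal I|^k$ and $R=N^k$. Let $\mathcal Q$ be the set of all $x\in\mathbb R_+^{\mathcal I^k}$ such that:

- (Q1) $x$ is invariant under permutations of its $k$ indices;
- (Q2) every fibre of $x$ lies in $\mathcal K$;
- (Q3) $x(i_1,\dots,i_k)=0$ whenever two of the indices have the same line and different polynomials;
- (Q4) $\langle\mathbf 1,x\rangle\le R$.

Thus $\mathcal Q=\{x\ge0:Ex=0,\ \langle\mathbf 1,x\rangle\le R\}$. The integer matrix $E$ has entries in $[-7,7]$ and is computable in time polynomial in $s$ and $n$.

Group the entries of $x\in\mathcal Q$ into $R$ blocks according to their tuple of lines $(\ell_1,\dots,\ell_k)$. By (Q2) and (K1), changing one line does not change the sum of a block. So all blocks have the same sum, which is at most $1$ by (Q4). In particular, $0\in\mathcal Q\subseteq[0,1]^n$.

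If $u$ is a code vector, then $U:=u^{\otimes k}$ lies in $\mathcal Q\cap\{0,1\}^n$, and $\|U\|^2=\langle\mathbf 1,U\rangle=R$. We write

$$\Delta(x):=\langle U,U-x\rangle,$$

which is non-negative on $[0,1]^n$.

**Lemma 4.3.** *The following hold for all $x\in\mathcal Q$.*

(a) *If $\mathcal S$ has no solution, then $\|x\|^2\le\gamma^kR$.*

(b) *If $\mathcal S$ has exactly one solution, then $\|x-U\|^2\le(1+k\gamma^{k-1})\Delta(x)$.*

*Proof.* (a) By Lemma 4.1, Lemma 4.2 applies with $\mathcal K'=\mathcal K$ and $c=\gamma/N$. It gives $\|x\|^2\le(\gamma/N)^kR^2=\gamma^kR$.

(b) The entries in $\operatorname{supp}U$ contribute at most $\Delta(x)$ to $\|x-U\|^2$, because $(1-t)^2\le1-t$ on $[0,1]$. By (Q4), the remaining entries of $x$ have sum

$$\langle\mathbf 1,x\rangle-\langle U,x\rangle\le\Delta(x).\tag{4.4}$$

Let $W=\mathcal I\setminus\operatorname{supp}u$, and fix $i=(\ell,a)\in W$. By (Q2) and (Q3), all fibres of the slice $x_i$ lie in the convex cone

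$$\mathcal K'=\{y\in\mathcal K:\ y(\ell,\hat\xi|_\ell)=0\}.$$

Since $u$ is the only code vector, Lemma 4.1 gives $\|y\|^2\le\frac\gamma N\|y\|_1^2$ on $\mathcal K'$. The slice meets $N^{k-1}$ blocks, so $\|x_i\|_1\le N^{k-1}$. By Lemma 4.2,

$$\|x_i\|^2\le(\gamma/N)^{k-1}\|x_i\|_1^2\le\gamma^{k-1}\|x_i\|_1.$$

Each entry outside $\operatorname{supp}U$ has at least one of its $k$ indices in $W$. By (Q1) and (4.4), the sum of the squares of these entries is at most

$$k\sum_{i\in W}\|x_i\|^2\le k\gamma^{k-1}\sum_{i\in W}\|x_i\|_1\le k\gamma^{k-1}\Delta(x).$$

Adding the two contributions proves (b). □

To pass from $\mathcal Q$ to the cube, we use the convex quadratic penalty

$$\pi(x):=\|Ex\|^2+(\langle\mathbf 1,x\rangle-R)^2.$$

**Lemma 4.4.** *Suppose $\mathcal S$ has exactly one solution and $k\gamma^{k-1}\le\delta\le1$. Put $\Lambda=(7n)^{n+2}$. Then*

$$\|x-U\|^2\le(1+2\delta)\Delta(x)+49n\Lambda^2\delta^{-2}\pi(x)\quad\forall x\in[0,1]^n.$$

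*Proof.* Let $x'$ be the projection of $x$ onto $P=\{w\in\mathcal Q:\langle\mathbf 1,w\rangle=R\}$, which contains $U$. By Lemma 2.3, $\eta:=\|x-x'\|$ satisfies $\eta^2\le\Lambda^2\pi(x)$.

The function $\psi(w)=\|w-U\|^2-(1+\delta)\Delta(w)$ has partial derivatives in $[-2,2]$ on the cube. Also $\psi(x')\le0$ by Lemma 4.3. Hence $\psi(x)\le2\sqrt n\,\eta$. If $2\sqrt n\,\eta\le\delta\Delta(x)$, the claim follows.

Otherwise,

$$\Delta(x')\le\Delta(x)+\sqrt n\,\eta\le3\sqrt n\,\eta/\delta.$$

Since $x'$ and $U$ have the same sum, $\|x'-U\|_1=2\Delta(x')$. Thus $\|x-U\|\le\eta+2\Delta(x')\le7\sqrt n\,\eta/\delta$. The claim follows again, because $\Delta(x)\ge0$. □

We can now prove the main result.

**Theorem 4.5.** *Fix rational numbers $m>0$, $\sigma>2m$, $\alpha>m$ and $\varepsilon\in(0,1)$. Consider rational instances of MVI (1.1) that satisfy (A1)–(A5) with $L=m$, and in which $0\in\mathcal C$ and $\mathcal F(x)=mx-M\mathbf 1$ for some $M$. Restrict them to either one of the following classes.*

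(I) *The set $\mathcal C\subseteq[0,1]^n$ is a polytope, and $h(x)=\sum_i(Mx_i-\frac\sigma2x_i^2)$ with $M=\max\{1,\alpha\}+\frac\sigma2$.*

(II) *The set $\mathcal C$ is $[0,1]^n$, and $h$ is quadratic with $\nabla^2h\succeq-\sigma I$.*

*Suppose a randomized polynomial-time algorithm returns, on every instance of the class and with probability at least $\frac12$, a point $x$ such that*

$$\|x-\bar x\|\le(1-\varepsilon)\|\bar x\|,\tag{4.5}$$

*where $\bar x$ is the unique solution. Then* NP = RP.

*Proof.* Put $\delta=\frac12-\frac m\sigma\in(0,\frac12)$, so that

$$\tfrac\sigma2(1+2\delta)=\sigma-m.\tag{4.6}$$

Choose a constant $k\ge2$ with $k\gamma^{k-1}\le\delta$ and $\gamma^k<\varepsilon$. Given a formula, construct $\mathcal Q$ as above.

For class (I), take $\mathcal C=\mathcal Q$ and $\lambda=0$. For class (II), take $\mathcal C=[0,1]^n$ and $\lambda=25\sigma n\Lambda^2\delta^{-2}$. In both cases define

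$$M=\max\{1,\alpha\}+\tfrac\sigma2+2\lambda R,\qquad\mathcal F(x)=mx-M\mathbf 1,$$

$$h(x)=M\langle\mathbf 1,x\rangle-\tfrac\sigma2\|x\|^2+\lambda\pi(x).$$

These data are computable in polynomial time, and $\nabla^2h\succeq-\sigma I$. Since $\mathcal F$ is monotone and $m$-Lipschitz, (A1), (A3) and (A5) hold.

*Prox-convexity.* Let $x,z\in\mathcal C$. We have $\|x\|^2\le\langle\mathbf 1,x\rangle$ and $\pi(x)-\pi(0)\ge-2R\langle\mathbf 1,x\rangle$. Hence

$$h(x)-h(0)\ge\max\{1,\alpha\}\langle\mathbf 1,x\rangle\ge\max\{1,\alpha\}\langle z,x\rangle\ge0.\tag{4.7}$$

It follows that

$$h(x)+\tfrac12\|x-z\|^2\ge h(0)+\tfrac12\|z\|^2+\tfrac12\|x\|^2,$$

so $\operatorname{Prox}_{h+\iota_{\mathcal C}}(z)=\{0\}$. Inequality (2.1) with $y=0$ also follows from (4.7). This proves (A2).

*Existence of a solution.* Suppose the formula has exactly one satisfying assignment. Using $\pi(U)=0$ and $\|x\|^2-\|U\|^2=\|x-U\|^2-2\Delta(x)$, we obtain

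$$\langle\mathcal F(U),x-U\rangle+h(x)-h(U)=(\sigma-m)\Delta(x)-\tfrac\sigma2\|x-U\|^2+\lambda\pi(x).$$

In view of (4.6), the right-hand side is non-negative on $\mathcal C$, by Lemma 4.3(b) in class (I) and by Lemma 4.4 in class (II). So (A4) holds and $\bar x=U$.

*The decision procedure.* Run the assumed algorithm up to its time bound. Accept the formula exactly when the algorithm returns a rational $x\ne0$ with

$$\max_{w\in\mathcal Q}\langle x,w\rangle\ge\sqrt{\varepsilon R}\,\|x\|.\tag{4.8}$$

The maximum is non-negative, so (4.8) can be tested by linear programming and a comparison of squares.

If the formula is unsatisfiable, Lemma 4.3(a) and $\gamma^k<\varepsilon$ show that (4.8) fails for every $x\ne0$.

If it has exactly one satisfying assignment, then (4.5) holds with probability at least $\frac12$. In that event $x\ne0$ and $\|x-U\|^2\le(1-\varepsilon)R$. Consequently

$$2\langle x,U\rangle\ge\|x\|^2+\varepsilon R\ge2\sqrt{\varepsilon R}\,\|x\|,$$

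and the formula is accepted.

Combining this procedure with Lemma 2.4 and repeating it polynomially many times places satisfiability in RP. □

**Remark 4.6.** In class (I), all numbers produced by the reduction are constants, except for $R\le n$. The theorem therefore also excludes algorithms whose running time is polynomial in the magnitude of the data.

It excludes approximate solution of the inequality as well. Suppose $x\in\mathcal C$ satisfies (1.1) with $-m(1-\varepsilon)^2\|\bar x\|^2$ in place of $0$. Adding this inequality at $y=\bar x$ to the inequality for $\bar x$ at $y=x$ gives (4.5).

Under a stronger complexity assumption, $\sigma$ may approach $2m$ as the dimension grows.

**Corollary 4.7.** *Fix $m,\alpha,\varepsilon$ as in Theorem 4.5 and a rational $c\in(0,1)$. In dimension $n$, let*

$$\sigma=(2+\tau_n)m,\qquad\tau_n=2^{-\lceil(\log_2n)^{1-c}\rceil}.$$

*If an algorithm as in Theorem 4.5 exists for either class, then every problem in* NP *has a randomized quasi-polynomial-time algorithm.*

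*Proof.* Repeat the proof with $k=\lceil\log_2s\rceil^b$, where $b>1/c$ is a fixed integer. Then $\log n=O((\log s)^{b+1})$, so the reduction takes quasi-polynomial time. Since $(b+1)(1-c)<b$, we have $(\log n)^{1-c}=o(k)$. As $\delta\ge\tau_n/6$, both $k\gamma^{k-1}\le\delta$ and $\gamma^k<\varepsilon$ hold for large $s$. □

## 5. An Example and an Application

### 5.1. The inertial methods at the threshold

Let

$$\mathcal C=[0,1],\qquad\mathcal F(x)=\frac x4-2,\qquad h(x)=2x-\frac{x^2}4.$$

Here $L=m=\frac14$ and $\sigma=2m$. For $x,z\in\mathcal C$ we have $h(x)-h(0)\ge zx$. As after (4.7), this makes $h$ prox-convex with value $\alpha=1>L$. Also,

$$\mathcal F(1)(y-1)+h(y)-h(1)=\tfrac14y(1-y)\ge0\quad\forall y\in\mathcal C.$$

So $\Omega=\{1\}$, and (A1)–(A5) hold. However,

$$\operatorname{Prox}_{h+\iota_{\mathcal C}}\big(0-\mathcal F(0)\big)=\arg\min_{x\in[0,1]}\Big\{\frac{x^2}4+2\Big\}=\{0\}.$$

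Started at $u^0=u^1=0$, both methods of [13] therefore remain at $0\notin\Omega$, for all $\theta$ and $\rho$. This contradicts [13, Theorems 3.5 and 4.4].

The step that fails on this example is [13, (3.3)]. It applies (2.1) at $z^j-\frac1\alpha\mathcal F(z^j)$, which need not belong to $\mathcal C$. In contrast, Step (3) of our Algorithm 3.2 finds $S(0)=[0,1]$ and separates $0$ from the solution.

### 5.2. Application to quadratic programming with quadratic growth

Let $f$ be quadratic with $\nabla^2f\succeq-\omega I$. Suppose it is known that some $\bar x\in\mathcal C$ satisfies

$$f(x)\ge f(\bar x)+\tfrac\mu2\|x-\bar x\|^2\quad\forall x\in\mathcal C.\tag{5.1}$$

The sufficient condition of [10] is $\mu>\omega$. For such problems it extends to equality and, unless NP = RP, no further.

**Corollary 5.1.** *Fix rational $\mu>0$ and $\omega\ge0$. Consider rational polytopes $\mathcal C$ and rational quadratics $f$ with $\nabla^2f\succeq-\omega I$ that satisfy (5.1).*

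(a) *If $\omega\le\mu$, then $\bar x$ can be computed exactly in polynomial time.*

(b) *If $\omega>\mu$ and* NP ≠ RP*, then for no fixed $\varepsilon\in(0,1)$ does a randomized polynomial-time algorithm achieve (4.5) with probability at least $\frac12$ on all instances, even when $\mathcal C=[0,1]^n$.*

*Proof.* For any vector $q$, put $\mathcal F(x)=\mu x+q$ and $h(x)=f(x)-\frac\mu2\|x\|^2-\langle q,x\rangle$. Then

$$\langle\mathcal F(\bar x),x-\bar x\rangle+h(x)-h(\bar x)=f(x)-f(\bar x)-\tfrac\mu2\|x-\bar x\|^2.$$

Thus (5.1) is equivalent to (1.1), with $m=\mu$ and $\sigma=\omega+\mu$. Part (a) follows from Theorem 3.5 with $q=0$. Part (b) follows from Theorem 4.5(II) by reading the correspondence backwards with $q=-M\mathbf 1$. □

## 6. Final Remark

For solvable, strongly monotone MVIs with affine-quadratic data on a polytope, polynomial-time solvability ends exactly at $\sigma=2m$, provided NP ≠ RP. Prox-convexity does not move this boundary, however large its value. Under the same proviso, no change of inertia, relaxation or splitting scheme can yield a polynomial-time method under (A1)–(A5) alone.

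Our hard instances on the cube have large positive Hessian eigenvalues. We have not determined the threshold when $\mathcal C$ is a cube and $h$ is also required to be concave.

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

[2] L. Babai, L. Fortnow, L. A. Levin, and M. Szegedy. Checking computations in polylogarithmic time. In *Proceedings of the 23rd ACM Symposium on Theory of Computing*, 1991.

[3] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 69:429-441, 1995.

[4] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 28:201-209, 2002.

[5] J. Feldman, M. J. Wainwright, and D. R. Karger. Using linear programming to decode binary linear codes. *IEEE Transactions on Information Theory*, 51(3):954-972, 2005.

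[6] Z. Friggstad, K. Khodamoradi, and M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean k-means. arXiv:1807.05443.

[7] S.-M. Grad and F. Lara. An extension of the proximal point algorithm beyond convexity. *Journal of Global Optimization*, 82:313-329, 2022.

[8] S.-M. Grad and F. Lara. Solving mixed variational inequalities beyond convexity. *Journal of Optimization Theory and Applications*, 190:565-580, 2021.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, 2nd edition. Springer, Berlin, 1993.

[10] F.-Y. Liao, L. Ding, and Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. arXiv:2312.16775.

[11] L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0-1 optimization. *SIAM Journal on Optimization*, 1(2):166-190, 1991.

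[12] K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39:117-129, 1987.

[13] C. C. Okeke and A. U. Bello. Analysis of relaxed inertial method for non-convex mixed variational inequalities. *Fixed Point Methods and Optimization*, 1(1):1-16, 2024.

[14] O. Paradise. Smooth and strong PCPs. In *11th Innovations in Theoretical Computer Science Conference*, LIPIcs 151, 2:1-2:41, 2020.

[15] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, Chichester, 1986.

[16] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411-430, 1990.

[17] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47:85-93, 1986.
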